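# No Complete Test Exists: Undecidability of Causal Effect Recovery under Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects are often estimated from samples that include some units preferentially. Given a causal diagram with a selection indicator $S$, the recoverability problem asks whether the selected distribution $P(\mathbf v\mid S=1)$ determines a specified effect. Without selection, this question has a polynomial-time answer. We prove that with selection it is undecidable. The result concerns one observational distribution, one selection indicator, finite domains and strictly positive data. It follows that no effective extension of the do-calculus is sound and complete for recovery from selection bias. Undecidability persists when unbiased population data on most variables are supplied, and when the target is the effect within the selected sub-population. The proof reweights the selected distribution so that it factorizes according to two different graphs, and uses the two factorizations to encode a Turing machine.

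## 1 Introduction

A causal diagram records which variables may affect one another and which may share hidden causes. When the population distribution is available, a polynomial-time algorithm decides whether the diagram determines a causal effect. Every such effect can be derived by the do-calculus [Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006].

Many samples do not represent the population. Consent, eligibility and non-response determine who is recorded, so the analyst sees only $P(\mathbf v\mid S=1)$. An effect is *recoverable* if this distribution and the diagram determine it [Bareinboim et al., 2014; Bareinboim and Tian, 2015].

The basic question is whether recoverability also has a complete test. Bareinboim and Tian [2015] gave a sound algorithm, RC. Correa et al. [2019] state that RC is complete, whereas the later overview of Tikka et al. [2021, Table 1, row 7] lists its completeness as unknown. For recovery with external population data, and for sub-population effects under hidden confounding, sound algorithms were given without a completeness theorem [Correa et al., 2019; Abouei et al., 2024].

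We show that none of these three problems has a complete algorithm. There are three contributions.

1. **Undecidability from one biased distribution.** No algorithm decides recoverability. This holds even for effects that, without selection, are identified by adjusting for two covariates.
2. **No complete calculus.** The recoverable instances are not recursively enumerable, so no effective system of rules derives all of them. The versions with external data and with a sub-population target are also undecidable.
3. **Many constraints from one distribution.** We show that a single selection diagram can impose an arbitrary prescribed family of marginal equalities. We also build exact, strictly positive counterexamples from solutions of those equalities.

The first result contradicts the completeness statement of Correa et al. [2019] under the usual definition of recoverability (Definition 3.1). Example 4.2 gives a seven-vertex instance of this conflict that can be checked separately from the main reduction.

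## 2 Related Work

**Identification from several sources.** Lee and Bareinboim [2020], Lee and Shpitser [2020] and Tikka et al. [2021] give sound procedures for collections of partially observed distributions. Kivva et al. [2026] show that the do-calculus is incomplete when the inputs are arbitrary observational and interventional marginals. Our theorem excludes every effective calculus, and it uses a single input.

**Undecidability.** Conditional independence implication is undecidable [Li, 2023; Kühne and Yashfe, 2022]. That problem allows arbitrary lists of independences and distributions with zeros. Neither is available here. We instead use Post's [1947] simulation of machines by word rewriting, and the idea of separating words in a finite semigroup [Gurevich, 1966].

**Selection bias and closest work.** The closest works are those of Bareinboim and Tian [2015], Correa et al. [2019] and Abouei et al. [2024], whose problems we study. Evans and Didelez [2015] observed that population independences can constrain unknown selection weights in discrete models. Our reweighting uses the same kind of information, but it mixes the weights of two competing models and does not solve for them. The counterexamples use parity constructions in the tradition of Shpitser and Pearl [2006] and Evans [2018]. They also use the familiar ambiguity between a confounder and a collider [Greenland, 2003].

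## 3 Problem Formulation and Main Result

A *diagram* $G$ is an acyclic directed mixed graph on $\mathbf V\cup\{S\}$, where $S$ is a binary sink. A *model* specifies a finite domain for each vertex, an independent finite latent variable for each bidirected edge, and a kernel for each vertex given its parents and incident latents. As usual, the domains are not part of the diagram.

**Definition 3.1 (Recoverability).** The effect $P(y\mid do(\mathbf t))$ is *recoverable* in $G$ if any two models satisfying
$$P_1(\mathbf v\mid S=1)=P_2(\mathbf v\mid S=1)>0\quad\text{for all }\mathbf v$$
agree on that effect.

**Theorem 3.2 (Undecidability).** Recoverability is undecidable. This remains true under all of the following restrictions:

- $Y$ is a single sink and $\mathbf T$ is its set of parents.
- $S$ has no bidirected edge, and the parents of $S$ have no other directed edges.
- The effect is identified from the unbiased $P(\mathbf v)$ by adjusting for two variables.

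**Corollary 3.3.**

(a) The recoverable instances are not recursively enumerable.

(b) Recoverability remains undecidable if the unbiased joint law of $\mathbf V\setminus(\{Y\}\cup\mathrm{pa}(S))$ is also given.

(c) It is undecidable whether $P(\mathbf v\mid S=1)$ determines $P(y\mid do(\mathbf t),S=1)$.

**Factors.** We use the factors of Tian and Pearl [2002]. In a model with independent latents $U$, each of which may have any number of children, put
$$Q[B]=\mathbb E_U\prod_{v\in B}P(v\mid \mathrm{pa}(v),U).$$
The factor of all vertices is the joint law. If that law is positive, then so is every factor. The effect of all parents of $Y$ on $Y$ is $Q[Y]$. Three rules follow directly from the definition.

- **(Q1)** $Q[B]$ depends only on $B$ and its parents.
- **(Q2)** If disjoint sets $B,B'$ share no latent, then $Q[B\cup B']=Q[B]\,Q[B']$.
- **(Q3)** If $v\in B$ has no child in $B$, then $\sum_vQ[B]=Q[B\setminus\{v\}]$.

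## 4 Comparing Two Models Under a Common Reweighting

Call the parents of $S$ *switches*. Throughout, $S$ has no bidirected edge, and a switch has no directed edge except the one to $S$. No switch is adjacent to another switch or to $Y$. The *neighbors* of a switch are the vertices joined to it by bidirected edges. Let $N$ be the set of non-switch vertices in $\mathbf V$.

Conditioning on a switch can confound its neighbors. Averaging it with its true population weights removes that confounding. These weights are unknown, but each of two competing models supplies its own.

**Proposition 4.1 (Common reweighting).** Give each switch a type, 1 or 2, and let $M_1,M_2$ have the same positive selected law. There is a positive distribution $\mu$ on $N$ that, for each $t\in\{1,2\}$, is generated by a model with:

- the edges of $G$ within $N$;
- one further latent for each switch of type $t$, shared by the neighbors of that switch;
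- the same $Q[Y]$ as $M_t$.

We write $Q_t$ for the factors of the $t$-th representation of $\mu$.

**Example 4.2.** Take the directed edges $K\to H$, $L\to H$, $H\to Y$, $W^1\to S$, $W^2\to S$, and the bidirected path
$$Y\leftrightarrow K\leftrightarrow W^2\leftrightarrow L\leftrightarrow W^1\leftrightarrow H.$$
Every observed vertex is an ancestor of $Y$ or $S$, and all six lie in one bidirected component containing ancestors of $S$. RC therefore fails on $P(y\mid do(h))$.

Give $W^t$ type $t$. In the first representation, $\{K,Y\}$ shares no latent with $\{L,H\}$. Hence $\mu(y\mid k,l,h)=\mu(y\mid k,h)$ and $Q_1[Y]=\sum_k\mu(k)\mu(y\mid k,h)$. In the second, $H$ shares no latent with any vertex, so $Q_2[Y]=\sum_{k,l}\mu(k,l)\mu(y\mid k,l,h)$. These expressions are equal, so the effect is recoverable.

**Switched models.** For counterexamples we use an idealized description of the switches. In a *switched model* on $N$, each switch is on or off and carries a finite random *key*. Keys of different switches are independent. Each neighbor receives the state and a key. The neighbors receive the same key when the switch is on, and independent copies when it is off. Edges within $N$ have their usual meaning.

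For a pair of switched models, a *setting* $\sigma$ assigns 1 or 2 to every switch $W$. The switch is on in model $\sigma(W)$ and off in the other model. Thus its neighbors know $\sigma(W)$ in both.

**Proposition 4.3 (Realization).** Suppose two switched models have strictly positive kernels and induce the same law $\mu_\sigma$ on $N$ for every setting $\sigma$. Then there are models $M_1,M_2$ of $G$ with the same positive selected law and with the respective factors $Q[Y]$ of the switched models. The unbiased law of $N$ in each is $\mu_\sigma$ for a constant setting.

Both propositions are proved in Appendix A.

## 5 Invariance of Marginals

A *margin system* consists of roots $X_a$, outputs $Z_i$, a set $\mathrm{pa}(i)$ of roots for each output, and subsets $A_1,\dots,A_m$ of the *core* $O=X\cup Z$. A *regime family* is a family of positive distributions on finite domains of the form
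$$\nu(x,z\mid r)=\prod_a\pi_a(x_a)\prod_i f_i(z_i\mid x_{\mathrm{pa}(i)},r).\tag{1}$$
It is *invariant on* $A$ if its marginal on $A$ does not depend on $r$. The system is *rigid* if invariance on every $A_j$ implies invariance on $Z$.

A *witness* is a counterexample to rigidity of a particular form. Each root ranges over a cube $\{\pm1\}^{n_a}$, the outputs and the regime are signs, and the density relative to the uniform distribution is
$$p(x,z\mid r)=\prod_i\bigl(1+\delta z_iF_i^r(x_{\mathrm{pa}(i)})\bigr).\tag{2}$$
For all small $\delta>0$, this family must be invariant on every $A_j$ but not on $Z$.

**Proposition 5.1 (Simulation).** From a Turing machine one can compute a margin system that is rigid if the machine accepts the empty input, and has a witness if it rejects.

The proof is in Appendix B. There, the probability of an output vector is the trace of a product of three matrices, and the invariances are rewriting rules for such products. An accepting computation shows that the products for two regimes have equal high powers, and hence equal traces.

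## 6 From Marginal Invariance to Recoverability

Given a margin system, we build a diagram $G$. The set $N$ consists of:

- the core $O$ and five vertices $R,K,L,H,Y$;
- two vertices $D_i,E_i$ for each output;
- a *relay* $C_{j,v}$ for each $1\le j\le m$ and $v\in O\setminus A_j$.

Put $\mathcal C_j=\{C_{j,v}:v\in O\setminus A_j\}$, $\mathcal C_0=\{R\}$ and $\mathcal C_{m+1}=O$. The directed edges within $N$ are
$$\mathrm{pa}(i)\cup\{R,E_i\}\to D_i\to Z_i\to Y,\qquad C_{j,v}\to v,\qquad \{R,K,L\}\to H\to Y.$$
The bidirected edges within $N$ are $Y\leftrightarrow R$, $Y\leftrightarrow K$, and $H\leftrightarrow X_a$ for every root. The switches, each a parent of $S$, are as follows.

| Switch | Type | Neighbors |
|---|---|---|
| $W_i^1$, one per output | 1 | $D_i,\ E_i,\ Z_i,\ L,\ H$ |
| $W_j^2$, $0\le j\le m$ | 2 | $\mathcal C_j\cup\mathcal C_{j+1}$, every $E_i$, $K$, $L$ |

The query is $P(y\mid do(z,h))=Q[Y]$.

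Under Proposition 4.1, the first representation imposes the product form (1), and the second imposes invariance on each $A_j$. The first treats $R$ as a confounder of $Z$ and $Y$, while the second treats it as a collider. Their formulas for the effect coincide when $Z$ is invariant.

**Proposition 6.1 (Recovery).** If the margin system is rigid, the query is recoverable.

**Proposition 6.2 (Failure of recovery).** If the margin system has a witness, there are two switched models that satisfy the hypotheses of Proposition 4.3 and differ on $Q[Y]$. Under either constant setting, $N\setminus\{Y\}$ is uniformly distributed.

The proofs are in Appendices C and D.

*Proof of Theorem 3.2.* No algorithm that always terminates separates the machines that accept the empty input from those that reject it [Rogers, 1967]. By Propositions 4.3, 5.1, 6.1 and 6.2, a test for recoverability would do so. The first two restrictions hold by construction. For the third, sum the switches out of $P(\mathbf v)$. Then $\{Y,R,K\}$ shares no latent with the remaining vertices, so
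$$Q[Y]=\sum_{r,k}P(r,k)P(y\mid r,k,z,h).\qquad\square$$

*Proof of Corollary 3.3.* For fixed sizes of all observed and latent domains, the existence of two disagreeing models is a first-order sentence over the reals. It is therefore decidable [Tarski, 1951]. Enumerating the sizes enumerates the non-recoverable instances, so (a) follows from Theorem 3.2.

For (b), extra data preserve recoverability in the accepting case. In the rejecting case, both constructed models have the uniform unbiased law on $N\setminus\{Y\}$.

For (c), under $do(z,h)$ the variables $Y$ and $S$ depend on disjoint sets of latents. The two targets are therefore equal in every model of $G$. ∎

## 7 Discussion

Any terminating, sound procedure for recovery from selection bias must fail on some recoverable effects. The proof of Corollary 3.3(a) also shows that no computable function of the diagram bounds the domain sizes needed for a counterexample.

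The theorem concerns the standard definition, which quantifies over all positive models. Our counterexamples rely on exact cancellations, so they do not rule out a complete test for generic recoverability. The reduction also uses a set of treatments and an unbounded number of parents of $S$. It does not settle the cases in which either number is bounded.

## Appendix A: Reweighting and Realization

### A.1 Proof of Proposition 4.1

Since $S$ depends only on the switches, $P_1(n\mid w)=P_2(n\mid w)>0$. Define
$$\mu(n)=\sum_w P_1(n\mid w)\prod_{W\text{ of type }1}P_2(w_W)\prod_{W\text{ of type }2}P_1(w_W).$$

In $M_t$, let $U_W$ be the group of latents incident to $W$. These groups are disjoint. Given $w$, they are independent with laws $P_t(u_W\mid w_W)$, and all other latents are unchanged. They remain independent after averaging with product weights.

If $W$ does not have type $t$, its weights are $P_t(w_W)$. This restores the product law of $U_W$, whose components become private noise. If $W$ has type $t$, regard $U_W$ as one latent. The kernel and the latents of $Y$ are untouched. ∎

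### A.2 Proof of Proposition 4.3

**Step 1: Give the signals full support.** Call the state and key received by one neighbor a *signal*. Independently replace each signal by a uniform symbol with a small probability. This channel is invertible, and its inverse tends to the identity as the probability tends to zero.

Apply the inverse to each signal argument of each kernel. The new kernels are normalized. For sufficiently small noise they are also positive, because the original kernels are strictly positive. Every $\mu_\sigma$ is unchanged.

**Step 2: Generate the switches.** Fix a switch $W$. Let $\gamma_t^w$ be the joint law of its noisy signals in model $t$ when $\sigma(W)=w$. These laws have full support, and $\gamma_t^{3-t}$ is a product law. For small $\eta>0$, each
$$\widehat\gamma_t^w=(1+\eta)\gamma_t^w-\eta\gamma_t^{3-w}$$
is a positive distribution.

In $M_t$, let $W\in\{1,2\}$ equal $3-t$ with probability $(1+\eta)/(1+2\eta)$, and give its signals the conditional law $\widehat\gamma_t^W$. Their marginal law is then $\gamma_t^{3-t}$. We may therefore use them as the independent latents on the bidirected edges at $W$, and generate $W$ from them by Bayes' rule. In particular, the unbiased law of $N$ is $\mu_\sigma$ with $\sigma\equiv3-t$.

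**Step 3: Select.** By multilinearity, $P_t(n\mid w)$ is a linear combination of the $\mu_\sigma(n)$ whose coefficients do not depend on $t$. It is positive because all kernels are positive. Set $P_t(S=1\mid w)=c/P_t(w)$ for a small constant $c>0$. Among selected units the switches are uniform in both models, so the selected laws agree. The kernel and the latents of $Y$ have not changed. ∎

## Appendix B: Simulation by a Margin System

This appendix proves Proposition 5.1.

### B.1 Rewriting rules

Take a deterministic machine with tape alphabet $\Gamma\ni\sqcup$ and an additional left marker $\vdash$. It starts on the marker in state $q_0$ and moves at every step. It never erases the marker, moves to its left, or writes it elsewhere. It rejects by halting. It accepts by entering a state $q_+$, in which it moves right forever without changing the tape.

Let $\Sigma$ consist of two *colors* $\circ,\bullet$, the symbols of $\Gamma\cup\{\vdash,\dashv\}$, and head symbols $(q^\kappa,u)$, where $\kappa$ is a color. For each color take the rules
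$$\kappa\,\kappa\leftrightarrow(q_0^\kappa,\vdash)\,\dashv,\qquad (q^\kappa,\dashv)\,\kappa\leftrightarrow(q^\kappa,\sqcup)\,\dashv .$$
For a transition $(q,u)\mapsto(q',u')$ take, according to its direction,
$$(q^\kappa,u)\,v\leftrightarrow u'\,(q'^\kappa,v)\quad(v\in\Gamma\cup\{\dashv\}),\qquad\text{or}\qquad v\,(q^\kappa,u)\leftrightarrow(q'^\kappa,v)\,u'\quad(v\in\Gamma\cup\{\vdash\}).$$
Finally, add the rule $(q_+^\circ,\sqcup)\dashv\ \leftrightarrow\ \sqcup\,(q_+^\bullet,\dashv)$. Every rule changes both of its letters.

A *configuration* is a word in $\vdash\Gamma^*\dashv$ with a head on exactly one symbol. Counting an extension at $\dashv$ as a step, each configuration has at most one successor, which is at least as long.

*If the machine accepts, then $\circ^n$ rewrites to $\bullet^n$ for all large $n$.* Indeed, the run contains a configuration of length $n$ that ends in $(q_+,\sqcup)\dashv$. Reach it from $\circ^n$, reach its successor from $\bullet^n$, and connect the two by the last rule.

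If the machine rejects, let $\mathcal I_\kappa$ be the set of configurations of color $\kappa$ whose run ends in the same terminal configuration as the initial run. This set is finite, and none of its members contains $q_+$. *The language $(\{\kappa\}\cup\mathcal I_\kappa)^*$ is closed under all rules, in both directions.* Because of the markers, an applicable rule either creates or deletes an initial configuration, or replaces one configuration by its successor or a predecessor. In the latter case it may absorb or release one letter $\kappa$.

### B.2 Flips

Introduce *tokens* $*$ and $t_L,t_R$ for each rule $t$. Let $\Omega$ consist of the tokens, the letters of $\Sigma\setminus\{\circ\}$, and a marker $\#$. Encode letters as subsets of $\Omega$ by $\hat\circ=\emptyset$ and $\hat a=\{\#,a\}$ for $a\ne\circ$.

A *flip* is a set $P\subseteq\Omega$ or a pair $(P,P')$ of such sets. It acts on one position, or two consecutive positions, of a word over $2^\Omega$. It may add its sets if each is disjoint from the set at its position. It may remove them if each is contained in the set at its position.

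We use the one-position flip $\Omega\setminus\hat\bullet$. For each rule $t:ab\leftrightarrow cd$, we use the two flips
$$\bigl((\hat a\setminus\hat c)\cup\{*,t_L\},\ (\hat b\setminus\hat d)\cup\{*,t_R\}\bigr),\qquad \bigl((\hat c\setminus\hat a)\cup\{*,t_L\},\ (\hat d\setminus\hat b)\cup\{*,t_R\}\bigr).$$

Adding the second and removing the first turns $\hat a\hat b$ into $\hat c\hat d$. This sequence is possible on no other pair of encoded letters. If $a\ne\circ$, the removal requires $a$ to have been present. If $a=\circ$, then $c\ne\circ$, and the addition requires $\#$ to have been absent. The same reasoning applies to the second position and to the reverse rule.

**Lemma B.1.** If the machine accepts, flips connect $\emptyset^n$ to $\Omega^n$ for all large $n$. If it rejects, there are square matrices $B(s)$, $s\subseteq\Omega$, such that flips preserve products of these matrices and
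$$\operatorname{tr}B(\emptyset)^3\ne\operatorname{tr}B(\Omega)^3 .$$

*Proof.* In the accepting case, simulate the rewriting of $\circ^n$ to $\bullet^n$ and then add $\Omega\setminus\hat\bullet$ at every position. Now suppose the machine rejects.

**Step 1: A regular language.** A *resting word* is a concatenation of pieces of two kinds. A plain piece encodes a member of $\{\circ\}\cup\mathcal I_\circ$. A complemented piece is the letterwise complement of the encoding of a member of $\{\bullet\}\cup\mathcal I_\bullet$.

A word is *good* if it arises from a resting word by applying one two-position flip to each of some disjoint pairs of positions. Call those pairs *open*. Good words form a regular language, since a finite automaton can guess the resting word and the open pairs.

**Step 2: Closure under flips.** A resting position has no tokens or all tokens. An open position has exactly $*$ and one other token, or lacks exactly those two. The second token names the rule and determines the side on which its partner lies.

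Hence a two-position flip acts either on two resting positions of the same kind, or on an open pair belonging to its own rule. In the first case it opens a pair. In the second it undoes the opening or, as shown above, performs the rule on the underlying letters. For complemented letters, addition and removal exchange roles. By Section B.1, the result is good.

The one-position flip cannot act on an open position. At a resting position it can only exchange a plain $\circ$ with a complemented $\bullet$. This also preserves goodness.

**Step 3: The matrices.** Let $B(s)$ be the transition matrices of the minimal complete deterministic automaton for good words. Flips preserve membership in every context. By minimality, they therefore preserve products of transition matrices.

The letter $\Omega$ occurs in no good word. It thus sends every state to the rejecting sink, and $\operatorname{tr}B(\Omega)^3=1$. A word $\emptyset w$ is good exactly when $w$ is good. Hence $\emptyset$ fixes the initial state as well as the sink. These states are distinct because the empty word is good, so $\operatorname{tr}B(\emptyset)^3\ge2$. ∎

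### B.3 The margin system

The outputs are three *hubs* $i\in\mathbb Z_3$ and *leaves* $(i,\omega)$ for $\omega\in\Omega$. A root $X_i$ is a parent of hubs $i$ and $i+1$. A root $X_{i,\omega}$ is a parent of hub $i$ and leaf $(i,\omega)$.

For each $i$, form the following *blocks* of outputs:

- hub $i$ alone;
- hub $i$ with the leaves $\{i\}\times P$, for the one-position flip $P$;
- hubs $i,i+1$ with the leaves $\{i\}\times P$ and $\{i+1\}\times P'$, for each flip $(P,P')$.

Each block gives one set $A_j$. It consists of the block and its *boundary*, meaning the roots with exactly one child in the block.

**Acceptance implies rigidity.** Take a family (1) that is invariant on every $A_j$. Fix an output vector $z$ and two regimes $r_0,r_1$. The single-hub blocks show that the hub kernels do not depend on the regime.

For $s\subseteq\Omega$, assign regime $r_1$ to the leaves in $\{i\}\times s$ and $r_0$ to the other leaves of hub $i$. Multiply the kernels of this hub and its leaves at $z$, average over the leaf roots, and multiply by $\pi_i(x_i)$. This defines a matrix $B_i(s)$ with rows indexed by $x_{i-1}$ and columns by $x_i$. With $\Pi(s)=B_0(s)B_1(s)B_2(s)$, we have
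$$\nu(z\mid r_0)=\operatorname{tr}\Pi(\emptyset),\qquad \nu(z\mid r_1)=\operatorname{tr}\Pi(\Omega).$$

The probability of a block given its boundary is the same in both regimes. Multiply this equality by the kernels of the remaining leaves of its hubs, in any regimes, and average over their roots. For $s\cap P=s'\cap P'=\emptyset$, this gives
$$B_i(s)B_{i+1}(s')=B_i(s\cup P)B_{i+1}(s'\cup P').$$
The analogous identity holds for the one-position flip. Thus flips preserve the product $B_0(s_1)B_1(s_2)B_2(s_3)B_0(s_4)\cdots$.

By Lemma B.1, $\Pi(\emptyset)^k=\Pi(\Omega)^k$ for all large $k$. Taking traces and inverting a Vandermonde matrix shows that the two matrices have the same nonzero eigenvalues, with multiplicity. Their traces are therefore equal, and the system is rigid.

**Rejection gives a witness.** Give $X_i$ one sign coordinate $x_i(\alpha)$ for each automaton state $\alpha$. Give $X_{i,\omega}$ two sign coordinates $x_{i,\omega}(\pm1)$. Write $s(\omega)=1$ if $\omega\in s$ and $s(\omega)=-1$ otherwise. Define
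$$F^r_{i,\omega}=x_{i,\omega}(r),\qquad F_i^r=\sum_{s,\alpha,\beta}B(s)_{\alpha\beta}\,x_{i-1}(\alpha)\,x_i(\beta)\prod_\omega x_{i,\omega}(s(\omega)).$$

Expand the marginal of (2) on a block and its boundary as a sum over subsets of the block. Blocks are connected. A nonempty proper subset therefore contains exactly one child of some root that is averaged out. Its term vanishes, because each $F$ is a linear form in each of its roots.

In the term for the whole block, averaging over a shared root contracts the matching indices. For a two-hub block, the resulting coefficients are the entries of $B(s)B(s')$ when $r=-1$, and of $B(s\cup P)B(s'\cup P')$ when $r=1$, where $s\cap P=s'\cap P'=\emptyset$. These agree by Lemma B.1. The one-hub blocks are treated in the same way. Hence (2) is invariant on every $A_j$.

Finally, the expected product of all outputs is $\delta^{|Z|}\operatorname{tr}B(\emptyset)^3$ for $r=-1$ and $\delta^{|Z|}\operatorname{tr}B(\Omega)^3$ for $r=1$. These differ. ∎

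## Appendix C: Recovery from Rigidity

This appendix proves Proposition 6.1. Take two models with the same positive selected law, and let $\mu,Q_1,Q_2$ be given by Proposition 4.1. Write $C,D,E$ for the sets of all relays, all $D_i$ and all $E_i$.

**Step 1: The first representation.** Here $\{Y,R,K\}$ shares no latent with the other vertices, and $R$ and $K$ are independent. The conditional law of $Y$ given the rest of $N$ is therefore
$$g(y\mid r,k,z,h)=\frac{Q_1[Y,R,K]}{\mu(r)\mu(k)}.$$
By (Q3),
$$Q_1[Y]=\sum_{r,k}\mu(r)\mu(k)\,g(y\mid r,k,z,h).\tag{3}$$
Summing out $Y,H,L$ in that order and applying (Q2) gives
$$\sum_{y,h,l}\mu=\mu(r)\mu(k)\prod_{j,v}\mu(c_{j,v})\prod_aQ_1[X_a]\prod_iQ_1[D_i,E_i,Z_i].\tag{4}$$

**Step 2: A regime family.** In the second representation, no $D_i$ shares a latent with another vertex. Hence
$$Q_2[N\setminus D]=\mu\Big/\prod_iQ_2[D_i].$$
Moreover $Q_2[D_i]=Q_1[D_i,E_i]/Q_1[E_i]$, since both sides equal $\mu(d_i\mid r,e,c,x)$.

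Fix a value of $D$ for the rest of the proof. The function
$$\tilde f_i=\sum_{e_i}\frac{Q_1[D_i,E_i,Z_i]}{Q_2[D_i]}$$
is positive and sums to one over $z_i$. Apart from $z_i$, it depends only on $x_{\mathrm{pa}(i)}$, $r$ and the relays pointing to $Z_i$. By (Q3) and (4),
$$Q_2[R,K,C,O]=\mu(r)\mu(k)\prod_{j,v}\mu(c_{j,v})\prod_aQ_1[X_a]\prod_i\tilde f_i .$$
Each relay has only one child. Summing this identity over the values of the relays therefore gives
$$\sum_cQ_2[R,K,C,O]=\mu(r)\mu(k)\,\nu(x,z\mid r)\tag{5}$$
for a family $\nu$ of the form (1).

**Step 3: Invariance.** Fix $j$. Starting from $Q_2[R,K,C,O]$, use (Q3) to sum out $K$, then $O\setminus A_j$, and then $\mathcal C_j$. Removing $\mathcal C_j$ breaks the chain of type-2 latents. By (Q2), the result is
$$Q_2[R,\mathcal C_1,\dots,\mathcal C_{j-1}]\cdot Q_2[\mathcal C_{j+1},\dots,\mathcal C_m,A_j].$$
The first factor is a marginal of $\mu$, because its vertices have no parents. By (4), it is $\mu(r)$ times a function of the relays. The second factor does not depend on $r$, by (Q1).

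Summing over the remaining relays and comparing with (5) shows that $\nu$ is invariant on $A_j$. By rigidity, $\nu(z\mid r)$ does not depend on $r$.

**Step 4: The effect in the second representation.** We have
$$Q_2[N\setminus D]=g\cdot Q_2[N\setminus(D\cup\{Y\})].$$
Put $N_0=\{R,K,L\}\cup C\cup Z$. The function $g$ does not involve $x$ or $e$, so summing out $X$ and $E$ gives
$$Q_2[N_0,H,Y]=g\cdot Q_2[N_0,H].$$
In this representation $H$ shares latents only with the roots $X_a$. We can therefore cancel $Q_2[H]$ and obtain $Q_2[N_0,Y]=g\cdot Q_2[N_0]$.

Now sum out $L,R,K$. The left side becomes $Q_2[Y]\,Q_2[C,Z]$. Summing over $c$ and using (5),
$$Q_2[Y]\sum_r\mu(r)\nu(z\mid r)=\sum_{r,k}\mu(r)\mu(k)\,\nu(z\mid r)\,g(y\mid r,k,z,h).$$
By Step 3, the positive factor $\nu(z\mid r)$ cancels. Comparison with (3) gives $Q_2[Y]=Q_1[Y]$. ∎

## Appendix D: Counterexamples from a Witness

This appendix proves Proposition 6.2. We first match the laws of all vertices other than $Y$, and then match the conditional mean of $Y$.

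### D.1 Conventions

A *bit* is a sign $\pm1$. Each vertex takes a vector of bits as its value, with the same coordinates in both models. To *publish* a bit $\xi$ is to set a designated coordinate to $\xi\zeta$, where $\zeta$ is a new private noise bit of mean $1/2$. Whenever a coordinate has no instruction, it is a private uniform bit. A *fresh* bit is a uniform bit that is added to a key or an edge latent and used only as described.

A *character* $\chi$ is a product of a nonempty set of core bits. Write $|\chi|$ for the number of these bits and $\operatorname{supp}\chi$ for the set of vertices that hold them. Expand (2) as
$$p(o\mid r)=\bar p(o)+r\,b(o),\qquad \bar p=1+\sum_\chi\alpha_\chi\chi,\qquad b=\sum_\chi\beta_\chi\chi .$$
All coefficients are $O(\delta)$. Invariance gives $\beta_\chi=0$ whenever $\operatorname{supp}\chi\subseteq A_j$ for some $j$. Since $Z$ is not invariant, there is a $z^*$ with
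$$\psi=\frac{\sum_xb(x,z^*)}{\sum_x\bar p(x,z^*)}\ne0 .$$

### D.2 Matching the variables other than the outcome

We run two independent copies of one construction on separate coordinates. In copy 1, model 1 is the *direct model* and model 2 is the *relay model*. In copy 2 their roles are exchanged.

For a given copy, a type-1 switch is *aligned* if it is on in the direct model. A type-2 switch is aligned if it is on in the relay model. Every switch is aligned in exactly one copy.

Fix a copy. In both models, $R$ will be a uniform bit, and the core will have conditional density $p_\sigma$ given $R$. To define $p_\sigma$, start with

- $p$, if all type-2 switches are aligned;
- $\bar p$, if $W_m^2$ is aligned but some other type-2 switch is not;
- $1$, if $W_m^2$ is not aligned.

Then average over $z_i$ for every unaligned $W_i^1$. All other coordinates will be jointly uniform and independent of $(U,R,O)$, where $U$ is a fresh bit on the edge $Y\leftrightarrow R$.

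**Step 1: The direct model.** The roots $X_a$ are uniform, and $R$ publishes $U$ if $W_0^2$ is aligned.

Each $E_i$ forms the same message. It lists the states of the type-2 switches and a fresh bit $\tilde r$ from the first unaligned one, which is on in this model. If there is no such switch, set $\tilde r=1$.

Suppose $W_i^1$ is aligned. Then $E_i$ publishes each bit of its message multiplied by a fresh key bit of $W_i^1$. Likewise, $D_i$ publishes each coordinate of its parents in this copy, multiplied by a further fresh key bit. Given the message, $U$, $R$, $X$ and the noise bits, the map from these key bits to the published bits is a bijection. The published bits are therefore uniform and independent of those variables.

The vertex $Z_i$ removes the key bits. It obtains the message, $x_{\mathrm{pa}(i)}$ and $r$, with each bit multiplied by independent noise of known positive mean. Every function of the original bits has an unbiased estimator from these noisy bits, obtained by rescaling the terms of its multilinear expansion.

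Draw $Z_i$ with mean $\delta$ times an unbiased estimate of $F_i^r(x)$, $F_i^{\tilde r}(x)$ or $0$, according to the three cases above. The case is a function of the message, so one estimator covers all three. For small $\delta$ the mean lies in $(-1,1)$. Since the noises for different outputs are independent, the core has density $p_\sigma$.

**Step 2: Generating the core in the relay model.** If $W_m^2$ is unaligned, the core is uniform. Otherwise its vertices share a key.

A *task* is a triple $(\chi,s,w)$. Here $w$ is a real number, and $s$ is a product of bits, each known to some vertex of $\operatorname{supp}\chi$. Given a list of tasks with $\sum2^{|\chi|}|w|\le1$, use the shared key to choose each task with probability $2^{|\chi|}|w|$, and no task with the remaining probability.

Use the key also to draw a uniform core vector, subject to $\chi=\operatorname{sgn}w$ if a task was chosen. Each factor of $s$ is then multiplied into one bit of $\chi$ by a vertex that knows it. Finally, all core bits are published. Given the bits that enter the tasks, the resulting density is
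$$1+\sum_{\text{tasks}}w\,s\,\chi(o).\tag{6}$$
If $W_i^1$ is unaligned, $Z_i$ outputs a uniform bit instead. This averages (6) over $z_i$.

**Step 3: Relaying the regime.** Let $k_0$ be a fresh key bit of $W_0^2$. If that switch is aligned, draw $R$ with mean $(U+k_0)/3$.

For every $\chi$ with $\beta_\chi\ne0$ and every $1\le j\le m$, choose $v_j\in\operatorname{supp}\chi\setminus A_j$ and a fresh key bit $k_j^\chi$ of $W_j^2$. Put $k_0^\chi=k_0$. The relay $C_{j,v_j}$ publishes $k_{j-1}^\chi k_j^\chi$, using its own copies of these bits. Call the published coordinate $c_j^\chi$, and put
$$s_\chi=k_m^\chi\prod_{j=1}^mc_j^\chi .$$
Each factor is known to a vertex of $\operatorname{supp}\chi$. Use the tasks $(\chi,1,\alpha_\chi)$ for all characters, and $(\chi,s_\chi,3\cdot2^m\beta_\chi)$ for those with $\beta_\chi\neq0$.

Each $c_j^\chi$ is masked by the new bit $k_j^\chi$. The relay coordinates are therefore jointly uniform and independent of $U$, $R$, $k_0$ and the noise bits.

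If all type-2 switches are aligned, $s_\chi$ is $k_0$ times $m$ noise bits. Given $U$ and the relays, and before averaging over unaligned outputs, the density of $(R,O)$ is
$$\mathbb E_{k_0}\Bigl[\bigl(1+r(U+k_0)/3\bigr)(\bar p+3k_0b)\Bigr]=p+\frac{rU\bar p}{3}.\tag{7}$$

Suppose instead that the last unaligned type-2 switch has index $j<m$. Then $s_\chi$ is a product of relay coordinates, noise bits, and the copy of $k_j^\chi$ held at stage $j+1$. That copy is uniform and independent of the other factors, of all relay coordinates, and of $(U,R)$. Hence $s_\chi$ has conditional mean zero, and (6) averages to $\bar p$.

In every case the core has density $p_\sigma$, as required.

### D.3 Matching the outcome

We construct scores that $Y$ can compute from its parents and latents. Only their behavior when $Z=z^*$ in both copies will matter.

**Step 1: Initial scores.** For one copy, put $\tau=2U$ in the direct model and $\tau'=3(1-\psi^2)U$ in the relay model. Define
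$$\Delta_\sigma(r,x)=\mathbb E[\tau\mid r,x,z^*]-\mathbb E[\tau'\mid r,x,z^*],\qquad \bar\Delta_\sigma(r)=\mathbb E[\Delta_\sigma(R,X)\mid r,z^*].$$
If no switch is aligned, $U$ is unused and $\Delta_\sigma=0$. If all switches are aligned, then $\mathbb E[\tau\mid r,z^*]=r$, while (7) gives
$$\mathbb E[\tau'\mid r,z^*]=\frac{(1-\psi^2)\,r}{1+r\psi}=r-\psi .$$
In that case $\bar\Delta_\sigma=\psi$.

**Step 2: Removing the dependence on the roots.** If $W_m^2$ is unaligned, $\Delta_\sigma$ does not depend on $x$. For each setting $\sigma^0$ in which it is aligned, each sign $r^0$, and each character $\chi$ of $x$, add the following to the relay model.

Choose $X_a\in\operatorname{supp}\chi$. Take fresh bits $u$ on $Y\leftrightarrow K$, $k$ on $W_m^2$, and $u'$ on $H\leftrightarrow X_a$.

- $K$ publishes $uk$ in a new coordinate $\xi_K$ if the type-2 switches agree with $\sigma^0$.
- $H$ publishes $\xi_Ku'$ in a new coordinate $\xi_H$ if the type-1 switches agree with $\sigma^0$ and $R=r^0$.
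- The core receives the task $(\chi,ku',\lambda)$.

The number of these tasks does not depend on $\delta$. Choose $\lambda>0$ and $\delta>0$ small enough that the bound required for (6) holds.

Whatever the results of the two tests, $(\xi_K,\xi_H,ku')$ is uniform and independent of the other task bits and of $(U,R)$. The laws in Section D.2 are therefore unchanged. If either test fails, $u$ is independent of all observed coordinates. If both pass, $u\xi_H$ equals $ku'$ times two noise bits that are independent of this triple. By (6),
$$\mathbb E[u\xi_H\mid N\setminus\{Y\}]=\mathbf 1\{\sigma=\sigma^0,\ r=r^0\}\,\frac{\lambda\,\chi(x)}{4\,p_\sigma(x,z\mid r)} .$$

The function $p_\sigma(x,z^*\mid r)\bigl(\Delta_\sigma(r,x)-\bar\Delta_\sigma(r)\bigr)$ sums to zero over $x$. It is thus a linear combination of characters of $x$. Adding the corresponding combination of the terms $u\xi_H$ to $\tau'$ replaces $\Delta_\sigma(r,x)$ by $\bar\Delta_\sigma(r)$ for every $\sigma$.

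**Step 3: Combining the copies.** Using superscripts for the copies, define scores in models 1 and 2 by
$$\Theta_1=\tau^{(1)}-\tau'^{(2)},\qquad \Theta_2=\tau'^{(1)}-\tau^{(2)}+\psi .$$
At $z=(z^*,z^*)$, their conditional means given $N\setminus\{Y\}$ differ by
$$\bar\Delta_\sigma^{(1)}(r^{(1)})+\bar\Delta_\sigma^{(2)}(r^{(2)})-\psi.\tag{8}$$
By Step 1, this vanishes in the two settings in which all switches are aligned in the same copy.

**Step 4: The remaining settings.** In any other setting $\sigma^0$, some type-1 switch and some type-2 switch are on in the same model. For each such $\sigma^0$ and each pair $\mathbf r^0$ of signs, add the following to that model.

Take fresh bits $u$ on $Y\leftrightarrow K$, $k$ on the type-2 switch, and $k'$ on the type-1 switch.

- $K$ publishes $uk$ in a new coordinate $\xi_K$.
- $L$, which neighbors every switch, publishes $kk'$ in a new coordinate $\xi_L$ if $\sigma=\sigma^0$.
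- $H$ publishes $\xi_K\xi_Lk'$ in a new coordinate $\xi_H$ if $(r^{(1)},r^{(2)})=\mathbf r^0$.

The three new coordinates are always uniform and independent of all earlier coordinates and scores. If either test fails, $u$ is independent of all observed coordinates. If both pass, $u\xi_H$ is a product of three noise bits that are independent of those coordinates. Hence
$$\mathbb E[u\xi_H\mid N\setminus\{Y\}]=\tfrac18\,\mathbf 1\{\sigma=\sigma^0,\ (r^{(1)},r^{(2)})=\mathbf r^0\}.$$
Add multiples of these terms to $\Theta_1$ or $\Theta_2$ to cancel (8) in every remaining setting.

**Step 5: The outcome.** In model $t$, let $Y$ be a bit with mean
$$\epsilon\,\mathbf 1\{z=(z^*,z^*)\}\,\Theta_t ,$$
where $\epsilon>0$ is small enough to keep this mean in $(-1,1)$. All kernels are strictly positive. By Section D.2 and Steps 1–4, the two models induce the same law on $N$ in every setting.

Apart from the constant $\psi$, each term of each score is a uniform latent bit of $Y$ multiplied by a function of $h$. Such a term has mean zero under $do(z,h)$. At $z=(z^*,z^*)$, the interventional mean of $Y$ is therefore $0$ in model 1 and $\epsilon\psi\ne0$ in model 2.

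Finally, under a constant setting, each copy has either all type-1 switches or all type-2 switches unaligned. In both cases $p_\sigma=1$, so $N\setminus\{Y\}$ is uniform. ∎
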